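\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\ff}{\mathfrak f}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Superpolynomial Rates for Koopman Predictive Control of Switching Nonlinear Systems with Typical Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
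\maketitle

\begin{abstract}
We study discounted optimal control of Lipschitz systems with a finite control set and a compact state space in $\R^d$. We assume that only countably many states are periodic, and impose no contraction, stabilizability or margin condition. For each initial state, and almost surely after an arbitrarily small random perturbation of the stage cost, every controller whose actions are optimal up to $\eps$ loses less than any power of $\eps$. The sub-optimality of model predictive control therefore decays superexponentially in the horizon $T$. For models learned by Koopman operator regression it decays faster than any power of the sample size $n$, provided the Koopman operators are bounded, the feature map is H\"older and the samples cover the state space. Under quantitative conditions on the periodic states and on the perturbation, the loss is at most $\exp(-c\log^2(1/\eps))$, which gives the rates $e^{-cT^2}$ and $n^{-c\log n}$. An example shows that the squared logarithm is optimal for this class of controllers. The qualitative results cover the sampled Duffing oscillator. All rates are asymptotic, with thresholds depending on the cost and the initial state.
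\end{abstract}

\section{Introduction and related works}

Many systems are controlled by choosing, at each step, one of finitely many modes. Given a state space $\cX$, a finite control set $\cU$, maps $\ff_u:\cX\to\cX$ and a discount factor $\lambda\in(0,1)$, the optimal modes solve
\begin{equation}\label{eq:ocp}
\min_{u_0,u_1,\dots}\ \sum_{t=0}^\infty\lambda^t g(x_t,u_t),\qquad x_{t+1}=\ff_{u_t}(x_t).
\end{equation}
Peitz and Klus \cite{peitz} proposed to represent each mode by its Koopman operator and to run model predictive control (MPC) on the resulting linear switching system. Caldarelli, Kachaiev, Molinari and Rosasco \cite{source} learn these operators by regression in a reproducing kernel Hilbert space (RKHS), and ask how much performance is lost by using a finite horizon $T$ and a finite number $n$ of samples.

Their answer has two parts. Under cost controllability, the loss due to the horizon decays geometrically in $T$ \cite[Theorem 3.4]{source}, as in \cite{grune}. Under an assumed Lyapunov inequality, learning contributes a term controlled by a model error bound of order $n^{-1/6}$ at best \cite[Theorems 2.11 and 3.10]{source}. Discounted MPC under model mismatch is also analyzed in \cite{moldenhauer}. In this type of analysis the loss is a fixed power of the error. With continuous controls this is natural: in linear quadratic control, for instance, the loss is quadratic in the error of the feedback gain \cite{mania}.

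With finitely many controls, a small error changes the action only at states where the two best actions are nearly tied. Fast rates are known when the distribution of this \emph{action gap} is assumed to satisfy a margin condition \cite{farahmand,hu}. For a deterministic system, such an assumption hides the main difficulty. The closed loop may steer the state towards the switching surfaces, as the sliding motions in the experiments of \cite{source} illustrate, and both the trajectory and the surfaces depend on the cost. Planning horizon theorems \cite{bean} show that a unique optimal first action is eventually found, but do not quantify the gaps at later times.

The closest structural results come from ergodic optimization, where optimal orbits are shown to be periodic for typical costs \cite{contreras,gao}; see \cite{lopes} for a discounted problem under a twist condition. There, the modes are the inverse branches of an expanding map, so they are uniform contractions. This excludes systems with a saddle, such as the Duffing oscillator.

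In this work, we bound the action gap along the optimal trajectory without any contraction. The trajectory need not be eventually periodic, and it may accumulate on a switching surface. We show that for typical costs it can only do so subexponentially fast.

\paragraph*{Contributions}
Throughout, the dynamics and the cost are Lipschitz and $\cX\subset\R^d$ is compact. The upper bounds hold for each initial state and almost every perturbation of the cost by a random series.
\begin{itemize}
\item If the periodic states are countable, a controller whose actions are optimal up to $\eps$ loses $O(\eps^p)$ for every $p$ (Theorem \ref{thm:main}).
\item If the periodic states are quantitatively isolated and the series is rich enough, such a controller reproduces the optimal trajectory exactly for $c\log^2(1/\eps)$ steps, and loses at most $\exp(-c\log^2(1/\eps))$ (Theorem \ref{thm:quant}).
\item The squared logarithm is sharp for this class of controllers, and a condition on the periodic states is necessary (Theorem \ref{thm:sharp}).
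\item The sub-optimality of MPC is consequently superexponentially small in $T$ (Corollary \ref{cor:exact}). For bounded Koopman operators, a H\"older feature map and covering samples, it is superpolynomially small in $n$ (Corollary \ref{cor:learn}). No Hilbert--Schmidt, source, controllability or Lyapunov assumption is used.
\end{itemize}

The proofs first show that an optimal trajectory meets a bounded number of ties, wherever it starts. It follows that, as the cost ranges over a small neighborhood, the optimal trajectories from a given state stay in a slowly growing tree. A union bound over this tree removes the dependence between trajectory and cost. Several ingredients adapt known ideas. Lemma \ref{lem:iso} is a form of the isolation lemma \cite{mvv,beier}. Using more perturbation directions than the dimension of a family of problems is an idea of Bernard and Contreras \cite{bernard}. Counting itineraries through their local multiplicity is standard for piecewise maps \cite{buzzi}, and establishing low complexity before perturbing follows the pattern of \cite{contreras,gao}.

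\paragraph*{Outline}
Section \ref{sec:koopman} gives the learning bound that we need. Section \ref{sec:control} states the main results, Section \ref{sec:duffing} applies them to the Duffing oscillator, and Section \ref{sec:conclusion} concludes. Proofs are in the appendices.

\paragraph*{Notations}
We set $m=|\cU|\ge2$. For a word $w=(w_0,\dots,w_{q-1})$ of length $|w|=q$, we write $\ff_w=\ff_{w_{q-1}}\circ\dots\circ\ff_{w_0}$, and likewise for products of operators. For $h:\cX\times\cU\to\R$, $\|h\|_\Lip$ is the larger of $\|h\|_\infty$ and the Lipschitz constant of $h$ in $x$. The letters $c,C$ denote positive constants that may change between occurrences.

\section{Koopman system identification}\label{sec:koopman}

Let $\cX\subset\R^d$ be compact, and let each $\ff_u:\cX\to\cX$ be $L$-Lipschitz.

\subsection{Koopman lifting and data-driven dynamics}

Let $\cH$ be an RKHS on $\cX$ with feature map $x\mapsto\psi_x$. For each $u$, we draw $x_1,\dots,x_n$ independently from a distribution $\rho_u$ and use the estimator of \cite{source},
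\begin{equation}\label{eq:krr}
\widehat\cK_u=\operatorname*{arg\,min}_{W\in\mathrm{HS}(\cH)}\ \frac1n\sum_{i=1}^n\|\psi_{\ff_u(x_i)}-W\psi_{x_i}\|_\cH^2+\gamma\|W\|_{\mathrm{HS}}^2 .
\end{equation}
The lifted state reached from $x$ under a word $w$ is predicted by $\widehat\cK_w\psi_x$.

\subsection{Learning guarantees}

\begin{assumption}[Lifting and sampling]\label{ass:lift}
There are $R\ge2$ and $\beta\in(0,1]$ such that, for all $u\in\cU$ and $x,y\in\cX$:
\begin{enumerate}
\item[(i)] $\cK_u\psi_x=\psi_{\ff_u(x)}$ for a linear operator $\cK_u$ on $\cH$ with $\|\cK_u\|\le R$;
\item[(ii)] $\|\psi_x-\psi_y\|_\cH\le C|x-y|^\beta$;
\item[(iii)] $\rho_u(B(x,h))\ge ch^d$ for $0<h\le1$.
\end{enumerate}
\end{assumption}

Condition (i) is \cite[Assumption 2.2]{source}; see also \cite{kohne} for Sobolev spaces. Any polynomial rate suffices for our purposes, so we do not optimize the exponent below.

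\begin{proposition}[Prediction rate]\label{prop:learn}
Let Assumption \ref{ass:lift} hold, and let $0<\gamma\le Cn^{-b}$ for some $b\in(0,1]$. Set $\zeta=b\min\{\beta/(2d),1/4\}$. Almost surely, for all large $n$, all $x\in\cX$ and all words $w$,
\[
\|\widehat\cK_w\psi_x-\psi_{\ff_w(x)}\|_\cH\le CR^{|w|}n^{-\zeta}.
\]
\end{proposition}

Appendix \ref{app:learn} contains the proof.

\section{Controller design and performance}\label{sec:control}

\subsection{Optimal control problem}

Let $g$ be Lipschitz. For $x\in\cX$ and an infinite control sequence $w$, let $\cJ(x,w)$ be the cost in \eqref{eq:ocp}. Define the value function and the advantage by
\[
V(x)=\min_w\cJ(x,w),\qquad A(x,u)=g(x,u)+\lambda V(\ff_u(x))-V(x).
\]
Bellman's equation says that $\min_uA(x,u)=0$, and telescoping gives
\begin{equation}\label{eq:excess}
\cJ(x,w)-V(x)=\sum_{t\ge0}\lambda^tA(x_t,w_t).
\end{equation}
We call this quantity the \emph{excess} of $w$. The \emph{action gap} $\Delta(x)$ is the second smallest of the numbers $A(x,u)$, counted with multiplicity. A state with $\Delta(x)=0$ is a \emph{tie}.

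A finite or infinite word is \emph{$\eps$-accurate from $x$} if $A(x_t,w_t)\le\eps$ at each of its steps. It is \emph{optimal} if it is $0$-accurate. We study the largest loss of an $\eps$-accurate controller,
\[
\cR(x_0,\eps)=\sup\{\cJ(x_0,w)-V(x_0):\ w\text{ is $\eps$-accurate from }x_0\}.
\]
Identity \eqref{eq:excess} gives the usual bound $\cR\le\eps/(1-\lambda)$. Suppose now that the optimal sequence from $x_0$ is unique, with trajectory $(x_t^*)$, and let
\[
t_\eps=\inf\{t:\Delta(x_t^*)\le\eps\}\in\mathbb N_0\cup\{\infty\}.
\]
Every $\eps$-accurate sequence agrees with the optimal one before time $t_\eps$. Hence
\begin{equation}\label{eq:loss}
\cR(x_0,\eps)\le\frac{\eps\,\lambda^{t_\eps}}{1-\lambda}.
\end{equation}

\subsection{Performance bounds for typical costs}

A state $x$ is \emph{periodic} if $\ff_w(x)=x$ for some nonempty word $w$.

\begin{assumption}[Periodic states]\label{ass:per}
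The set of periodic states is at most countable.
\end{assumption}

For $C^1$ maps, this holds whenever $1$ is not an eigenvalue of $D\ff_w(x)$ at any fixed point $x$ of any $\ff_w$. It allows unstable equilibria, several attractors and chaos.

\begin{assumption}[Cost perturbation]\label{ass:cost}
The stage cost is
\[
g_\theta=g_0+\sum_{j\ge1}\theta_j\varphi_j,\qquad\theta\in\Theta=[-1,1]^{\mathbb N},
\]
where $g_0$ is Lipschitz, $\sum_j\|\varphi_j\|_\Lip<\infty$, and the $\varphi_j$ span a dense subspace of $C(\cX\times\cU)$. Under the probability $\PP$, the $\theta_j$ are independent and uniform.
\end{assumption}

The nominal cost $g_0$ is arbitrary, and the $\varphi_j$ can be arbitrarily small and smooth. The perturbation is drawn once and does not vary with time. This is the notion of a typical function used in the theory of prevalence \cite{hunt}. We add a subscript $\theta$ to $\cJ,V,A,\Delta,\cR$ when needed, and fix $\alpha\in(0,1]$ with $\lambda L^\alpha<1$.

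\begin{theorem}[Superpolynomial sub-optimality]\label{thm:main}
Let Assumptions \ref{ass:per} and \ref{ass:cost} hold, and fix $x_0\in\cX$. For almost every $\theta$:
\begin{enumerate}
\item[(a)] every optimal trajectory, from any initial state, is at a tie at most $\lceil d/\alpha\rceil$ times;
\item[(b)] the optimal sequence from $x_0$ is unique, and $t^{-1}\log\Delta_\theta(x_t^*)\to0$;
\item[(c)] as $\eps\to0$, we have $t_\eps/\log(1/\eps)\to\infty$ and
\[
\cR_\theta(x_0,\eps)=O(\eps^p)\quad\text{for every }p>0.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. By Fubini's theorem, for any fixed distribution of initial states, almost every cost satisfies (b) and (c) at almost every $x_0$. In a chaotic system, an error $\eps$ in the state becomes of order one after about $\log(1/\eps)$ steps. Part (c) says that an $\eps$-accurate controller stays exactly on the optimal trajectory for much longer.

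For an explicit rate we quantify both assumptions. Let
\[
P(q,\delta)=\{x\in\cX:\ |\ff_w(x)-x|\le\delta\text{ for some $w$ with }1\le|w|\le q\}.
\]

\begin{assumption}[Quantitative non-degeneracy]\label{ass:quant}
There is $D\ge2$ such that:
\begin{enumerate}
\item[(i)] for all $q\ge1$ and $\delta>0$, the set $P(q,\delta)$ is covered by at most $D^q$ balls of radius $D^q\delta$ centered in $\cX$;
\item[(ii)] for all $\rho\in(0,1)$ and $\|h\|_\Lip\le1$, there are coefficients $|a_j|\le D\rho^{-D}$ with
$\|h-\sum_{j\le D\rho^{-D}}a_j\varphi_j\|_\infty\le\rho$.
\end{enumerate}
\end{assumption}

\begin{remark}[Sufficient conditions]\label{rem:suff}
Letting $\delta\to0$ shows that (i) implies Assumption \ref{ass:per}. Condition (i) holds if, for $|w|\le q$, any two points with $|\ff_w(x)-x|\le\delta$ that are within $C^{-q}$ of each other are within $C^q\delta$. Indeed, it suffices to cover $\cX$ by sets of diameter $C^{-q}$. This applies when all modes are contractions, and when all are uniformly locally expanding. By Taylor's formula, it also applies to $C^2$ maps such that $\|(I-D\ff_w(x))^{-1}\|\le C^{|w|}$ whenever $|\ff_w(x)-x|\le C^{-|w|}$.

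For (ii), take the trigonometric basis of a cube containing $\cX$ in its interior. Multiply the functions of frequency $\xi$ by $\sigma(1+|\xi|)^{-\nu}$, with $\sigma>0$ and $\nu>d+1$, and by the indicator of each control. Order them by frequency. Then (ii) follows by taking Fej\'er means of a periodic Lipschitz extension of $h$.
\end{remark}

\begin{theorem}[Explicit rate]\label{thm:quant}
Let Assumptions \ref{ass:cost} and \ref{ass:quant} hold. There are $c,C>0$, independent of $x_0$ and $\theta$, with the following property. For each $x_0\in\cX$ and almost every $\theta$, for all large $t$ and all small $\eps$,
\[
\Delta_\theta(x_t^*)\ge e^{-C\sqrt t},\qquad t_\eps\ge c\log^2(1/\eps),\qquad\cR_\theta(x_0,\eps)\le e^{-c\log^2(1/\eps)}.
\]
\end{theorem}

The proof is in Appendix \ref{app:quant}. The lower bounds below hold on open sets of costs, so no small perturbation removes them.

\begin{theorem}[Sharpness]\label{thm:sharp}
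In each case below there are a Lipschitz system with two controls, a state $x_0$, a Lipschitz cost $g_0$ and $\sigma,C>0$ such that the stated bound holds for all $g$ with $\|g-g_0\|_\Lip\le\sigma$ and all small $\eps$.
\begin{enumerate}
\item[(a)] For any $\lambda\in(0,1)$: the system satisfies Assumption \ref{ass:quant}(i), and $\cR(x_0,\eps)\ge e^{-C\log^2(1/\eps)}$.
\item[(b)] For $\lambda\le1/50$: the system has a segment of fixed points, and $\cR(x_0,\eps)\ge\eps^C$.
\end{enumerate}
\end{theorem}

The systems are constructed in Appendix \ref{app:sharp}. Their optimal trajectories perform a bisection search for the switching surface. In (a), the $j$-th step of the search takes about $j$ time steps, which explains the square root in Theorem \ref{thm:quant}.

\subsection{Exact MPC algorithm}

At the current state $x$, exact MPC minimizes $\sum_{t<T}\lambda^tg_\theta(x_t,w_t)$ over $w\in\cU^T$ and applies $w_0$. This is \cite[Algorithm 1]{source} for a discounted stage cost. Any minimizer may be selected.

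\begin{corollary}[Sub-optimality of exact MPC]\label{cor:exact}
Let Assumptions \ref{ass:per} and \ref{ass:cost} hold, and fix $x_0$. For almost every $\theta$, the closed-loop sequence $w^T$ satisfies
\[
\cJ_\theta(x_0,w^T)-V_\theta(x_0)=O(e^{-pT})\quad\text{for every }p>0.
\]
If Assumption \ref{ass:quant} also holds, then for all large $T$ the first $\lfloor cT^2\rfloor$ controls are optimal, and the left-hand side is at most $e^{-cT^2}$.
\end{corollary}

\subsection{Approximate MPC algorithm}

Let $\ell_\theta:\cH\times\cU\to\R$ be Lipschitz on bounded sets, with $\ell_\theta(\psi_x,u)=g_\theta(x,u)$. At the measured state $x$, approximate MPC \cite[Algorithm 2]{source} minimizes
\[
\sum_{t<T}\lambda^t\ell_\theta(\hat z_t,w_t),\qquad\hat z_0=\psi_x,\quad\hat z_{t+1}=\widehat\cK_{w_t}\hat z_t,
\]
and applies $w_0$ to the true system.

\begin{corollary}[Sub-optimality of approximate MPC]\label{cor:learn}
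Let Assumptions \ref{ass:lift}, \ref{ass:per} and \ref{ass:cost} hold, and fix $x_0$. Take $\gamma$ and $\zeta$ as in Proposition \ref{prop:learn}, and $T=\lfloor\zeta\log n/(2\log R)\rfloor$. For almost every $\theta$, and almost surely in the data, the closed-loop sequence $\hat w^n$ satisfies
\[
\cJ_\theta(x_0,\hat w^n)-V_\theta(x_0)=O(n^{-p})\quad\text{for every }p>0.
\]
If Assumption \ref{ass:quant} also holds, the left-hand side is at most $n^{-c\log n}$ for all large $n$.
\end{corollary}

Both corollaries are proved in Appendix \ref{app:learn}. They imply that, as $\eta\to0$, a loss $\eta$ is achieved with $\eta^{-o(1)}$ samples and an exhaustive search over $m^T=\eta^{-o(1)}$ words per step. Under Assumption \ref{ass:quant}, both numbers are $\exp(O(\sqrt{\log(1/\eta)}))$.

\begin{remark}[Scope of the bounds]
Unlike the bounds in \cite{source}, ours are not uniform in $x_0$ and do not apply to every individual cost. The implied constants and the thresholds depend on $(x_0,\theta)$, and the proofs do not compute them. Uniformity in $x_0$ is impossible in general, since $\Delta(x_0)=\eps$ implies $\cR(x_0,\eps)\ge\eps$. Theorem \ref{thm:sharp} concerns the class of all $\eps$-accurate controllers. It is not a lower bound for a specific MPC algorithm.
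\end{remark}

\section{The Duffing oscillator}\label{sec:duffing}

For planar dissipative systems, Assumption \ref{ass:per} can be checked without locating any periodic orbit. We use an argument that goes back to Nakajima and Seifert \cite{nakajima}, recalled in Appendix \ref{app:planar}.

\begin{proposition}[Planar dissipative systems]\label{prop:planar}
Let $\cX\subset\R^2$ be homeomorphic to a closed disc. Suppose that each $\ff_u$ is real analytic near $\cX$ and injective on $\cX$, with $\ff_u(\cX)\subset\operatorname{int}\cX$ and $|\det D\ff_u|<1$ on $\cX$. Then Assumption \ref{ass:per} holds.
\end{proposition}

The benchmark of \cite{source} is
\[
\dot x_1=x_2,\qquad\dot x_2=-\tfrac12x_2+x_1-4x_1^3+\tfrac12u .
\]
Let $\cU\subset\R$ be any finite set. The function $W=\frac12(x_2+\frac14x_1)^2+x_1^4-\frac{15}{32}x_1^2$ satisfies
\[
\dot W=-\tfrac14x_2^2-x_1^4+\tfrac14x_1^2+u\left(\tfrac12x_2+\tfrac18x_1\right).
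\]
A sufficiently large sublevel set $\cX$ of $W$ is therefore a smooth disc on whose boundary all the vector fields point strictly inwards. Their divergence is $-1/2$. Proposition \ref{prop:planar} thus applies to the flow maps for every sampling period. It also applies to any consistent explicit Runge--Kutta scheme with a sufficiently small step, because the scheme agrees with the flow to first order in the step, in the $C^1$ norm. Hence Theorem \ref{thm:main} and the first part of Corollary \ref{cor:exact} hold for every discount factor.

For the learned model, take $\cH=H^3(\cX)$ and uniform sampling. Composition with $\ff_u$ is bounded on $\cH$, by the chain rule and a change of variables, and $\cK_u$ is its adjoint. The feature map is Lipschitz by the Sobolev embedding. The first part of Corollary \ref{cor:learn} then applies to
\[
\ell_\theta(z,u)=\|z-\psi_0\|_\cH^2+r\,c(u)+\sum_j\theta_j\langle\varphi_j(\cdot,u),z\rangle_\cH ,
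\]
with the $\varphi_j$ of Remark \ref{rem:suff} and $\nu=6$. This is the cost used in \cite{source}, with control penalty $r\,c(u)$, plus an arbitrarily small linear term. We make no claim for the Gaussian random features used in their simulations, and we have not verified Assumption \ref{ass:quant}(i) for this system.

\section{Conclusions}\label{sec:conclusion}

For Lipschitz switching systems with countably many periodic states, the discounted loss of an approximate controller is typically smaller than every power of its error. A polynomial learning rate for the Koopman model, however slow, thus gives a superpolynomial rate in closed loop. Under quantitative non-degeneracy, the worst typical loss is $\exp(-\Theta(\log^2(1/\eps)))$. It remains open to compute the thresholds from data, and to decide whether a few physical parameters can replace the random series.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

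\subsection{Preliminaries}

We give $\Theta$ and the space of control sequences their product topologies, which are compact and metrizable. The map $(\theta,x,w)\mapsto\cJ_\theta(x,w)$ is continuous. Define the occupation measure of a trajectory, and its moments, by
\[
\mu_{x,w}=\sum_{t\ge0}\lambda^t\delta_{(x_t,w_t)},\qquad\Phi_j(x,w)=\int\varphi_j\,d\mu_{x,w}.
\]
Then $\cJ_\theta(x,w)$ is affine in $\theta_j$ with slope $\Phi_j(x,w)$, and the $\Phi_j$ are uniformly bounded. By Assumption \ref{ass:cost}, a finite signed measure that annihilates every $\varphi_j$ is zero.

Under a common control sequence, $|x_t-y_t|^\alpha\le L^{\alpha t}|x-y|^\alpha$. Since $\lambda L^\alpha<1$, the functions $\cJ_\theta(\cdot,w)$, $\Phi_j(\cdot,w)$, $V_\theta$ and $\Delta_\theta$ are $\alpha$-H\"older, uniformly in $\theta,w,j$. Moreover,
\begin{equation}\label{eq:pert}
\|A_\theta-A_{\theta'}\|_\infty\le\frac{2\|g_\theta-g_{\theta'}\|_\infty}{1-\lambda},
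\end{equation}
and the same bound holds for the change in the excess of any sequence. We set
\[
s=\lceil d/\alpha\rceil+1.
\]

For $x\in\cX$, a set $I$ of $k$ indices, $\eps\ge0$ and $a\in(0,1]$, let $E(x,I,\eps,a)$ be the set of $\theta$ for which there are sequences $w^0,\dots,w^k$, each of excess at most $\eps$ from $x$, with
\[
\Big|\det\big(\Phi_j(x,w^l)-\Phi_j(x,w^0)\big)_{j\in I,\,1\le l\le k}\Big|\ge a .
\]
Put $E(I,\eps,a)=\bigcup_xE(x,I,\eps,a)$. By compactness, these sets are closed.

\begin{lemma}[Isolation]\label{lem:iso}
For every fixed value of $(\theta_j)_{j\notin I}$, the conditional probability of $E(x,I,\eps,a)$ is at most $C_k\eps^ka^{-2k}$. If $|I|=s$, then
\begin{equation}\label{eq:uniform}
\PP(E(I,\eps,a))\le C\eps a^{-2s}.
\end{equation}
The constants do not depend on $x$, $\eps$, $a$ or the choice of indices.
\end{lemma}

\begin{proof}
Fix the coordinates outside $I$, and let $\theta\in E(x,I,\eps,a)$. The points $(\Phi_j(x,w^l))_{j\in I}$ span a simplex of volume at least $a/k!$ inside a fixed cube of $\R^k$. Its inradius is therefore at least $c_ka$. So it contains a ball of radius $\varrho=c_ka/2$ whose center belongs to a fixed grid with at most $C_ka^{-k}$ points.

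Suppose that the simplices of $\theta$ and $\theta'$ contain the same such ball, and let $p,p'$ be points of this ball. Then
\[
V_{\theta'}(x)\le V_\theta(x)+\eps+p\cdot(\theta'_I-\theta_I),\qquad
V_\theta(x)\le V_{\theta'}(x)+\eps+p'\cdot(\theta_I-\theta'_I).
\]
Indeed, each inequality holds at the vertices of the corresponding simplex, and hence on all of it. Adding them gives $(p'-p)\cdot(\theta'_I-\theta_I)\le2\eps$. Choosing antipodal points in the direction of $\theta_I'-\theta_I$ gives $|\theta'_I-\theta_I|\le\eps/\varrho$. The section of $E(x,I,\eps,a)$ is thus covered by $C_ka^{-k}$ sets of diameter at most $\eps/\varrho$. This proves the first claim.

For \eqref{eq:uniform}, we may assume $0<\eps\le ca$ with $c$ small: the bound is trivial for larger $\eps$, and the case $\eps=0$ follows by monotonicity. Take an $\eps^{1/\alpha}$-net of $\cX$ with at most $C\eps^{-d/\alpha}$ points. Moving $x$ to the net changes the excesses and the determinant by at most $C\eps$. So $E(I,\eps,a)$ is covered by the sets $E(x,I,C\eps,a/2)$ with $x$ in the net. Their total probability is at most $C\eps^{s-d/\alpha}a^{-2s}\le C\eps a^{-2s}$.
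\end{proof}

\subsection{Counting ties}

\begin{lemma}[No tie at a prescribed state]\label{lem:notie}
For each $x\in\cX$, we have $\Delta_\theta(x)>0$ almost surely.
\end{lemma}

\begin{proof}
Suppose that $u\ne u'$ are both optimal at $x$. Choose two stationary optimal feedback laws, taking the values $u$ and $u'$ at $x$. The occupation measure of the first charges $(x,u)$, while that of the second does not. Some $\Phi_j$ distinguishes them, so $\theta\in E(x,\{j\},0,1/i)$ for some integers $i,j$. These countably many sets are null by Lemma \ref{lem:iso}.
\end{proof}

Let $\Theta_0$ be the set of $\theta$ such that no periodic state is a tie, and $\theta\notin E(I,0,1/i)$ for all $|I|=s$ and $i\ge1$. Assumption \ref{ass:per} and the two lemmas give $\PP(\Theta_0)=1$. The next lemma proves part (a) of the theorem.

\begin{lemma}[Few ties]\label{lem:few}
For $\theta\in\Theta_0$, every optimal trajectory is at a tie at most $s-1$ times.
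\end{lemma}

\begin{proof}
Let $w^0$ be optimal from $x$, with ties $y_i=x_{t_i}$ at times $t_1<\dots<t_s$. Choose an optimal action $u_i\ne w^0_{t_i}$ at $y_i$. Let $w^i$ follow $w^0$ before time $t_i$, play $u_i$, and continue optimally. Write $\mu^l=\mu_{x,w^l}$.

The state $y_i$ is not periodic, so no trajectory visits it twice. If $l=0$ or $l>i$, the trajectory of $w^l$ visits $y_i$ at time $t_i$ and plays $w^0_{t_i}$ there. Thus $\mu^l\{(y_i,u_i)\}=0$ for these $l$, whereas $\mu^i\{(y_i,u_i)\}=\lambda^{t_i}$. The matrix with entries $(\mu^l-\mu^0)\{(y_i,u_i)\}$ is triangular with nonzero diagonal, so the measures $\mu^l-\mu^0$, $1\le l\le s$, are linearly independent. Their moment sequences are then linearly independent as well. Some $s\times s$ minor is nonzero, which contradicts $\theta\in\Theta_0$.
\end{proof}

We say that $\theta$ is \emph{$(q,r)$-sparse} if, along every $r$-accurate word of length $q$ from every state, $\Delta_\theta(x_t)\le r$ holds for at most $s-1$ times $t<q$. The set of such $\theta$ is open, since its complement is closed by compactness.

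The tree of $r$-accurate words branches only at states with $\Delta_\theta\le r$, and each node has between $1$ and $m$ children. For a $(q,r)$-sparse $\theta$, it has at most $m^s$ nodes at depth $q$. Concatenating blocks gives, for all $x$ and $t$,
\begin{equation}\label{eq:count}
\#\{r\text{-accurate words of length $t$ from }x\}\le m^{s\lceil t/q\rceil}.
\end{equation}

\begin{lemma}[Local estimates]\label{lem:local}
Let $\theta^*\in\Theta_0$.
\begin{enumerate}
\item[(a)] For every $q$ there is $r>0$ such that $\theta^*$ is $(q,r)$-sparse.
\item[(b)] There are an open neighborhood $\cN$ of $\theta^*$ and an integer $j_*$ such that, for all $x\in\cX$ and $\eps\le1/(2j_*)$,
\[
\{\theta\in\cN:\Delta_\theta(x)\le\eps\}\subset\bigcup_{j\le j_*}E(x,\{j\},\eps,1/j_*).
\]
In particular, $\PP\{\theta\in\cN:\Delta_\theta(x)\le\eps\}\le C_\cN\,\eps$ for all $x\in\cX$ and $\eps>0$.
\end{enumerate}
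\end{lemma}

\begin{proof}
(a) Otherwise, take counterexamples with $r\to0$. Along a subsequence, the word and the $s$ times are constant and the initial states converge. The limit is an optimal word with $s$ ties. Continuing it optimally contradicts Lemma \ref{lem:few}.

(b) We claim that some $j_*$ has the following property. If $w_0\ne v_0$, and both $w$ and $v$ have $\theta^*$-excess at most $1/j_*$ from $x$, then
\[
\max_{j\le j_*}|\Phi_j(x,w)-\Phi_j(x,v)|\ge1/j_*.
\]
If not, a limit of counterexamples gives optimal sequences $w,v$ from some $x$, with $w_0\ne v_0$ and $\mu_{x,w}=\mu_{x,v}$. The state $x$ is a tie, hence not periodic. So $\mu_{x,v}$ does not charge $(x,w_0)$, while $\mu_{x,w}$ does. This proves the claim.

Let $\cN=\{\theta:\|g_\theta-g_{\theta^*}\|_\infty<(1-\lambda)/(4j_*)\}$. If $\theta\in\cN$ and $\Delta_\theta(x)\le\eps\le1/(2j_*)$, then two sequences with different first controls have $\theta$-excess at most $\eps$. Their $\theta^*$-excess is at most $1/j_*$, and the claim gives the inclusion. The probability bound follows from Lemma \ref{lem:iso}, after enlarging $C_\cN$ to cover larger $\eps$.
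\end{proof}

\subsection{End of the proof}

Only countably many states are reachable from $x_0$. By Lemma \ref{lem:notie}, almost surely none of them is a tie. The optimal sequence is then unique, and all its gaps are positive.

Fix $\eta>0$, and choose $q$ with $m^s\le e^{\eta q}$. Given $\theta^*\in\Theta_0$, take $r$ and $\cN$ from Lemma \ref{lem:local}. By \eqref{eq:pert}, we can shrink $\cN$ so that every word that is optimal for some $\theta\in\cN$ is $r$-accurate for $\theta^*$.

Let $S_t$ be the set of states reached from $x_0$ at time $t$ by words that are $r$-accurate for $\theta^*$. This set does not depend on $\theta$. It contains $x_t^*$ for every $\theta\in\cN$, and $|S_t|\le m^se^{\eta t}$ by \eqref{eq:count}. Therefore
\[
\PP\Big\{\theta\in\cN:\min_{x\in S_t}\Delta_\theta(x)\le e^{-2\eta t}\Big\}\le C_\cN\,m^se^{-\eta t}.
\]
By the Borel--Cantelli lemma, almost every $\theta\in\cN$ satisfies $\Delta_\theta(x_t^*)>e^{-2\eta t}$ for all large $t$. Countably many such neighborhoods cover $\Theta_0$. Letting $\eta\to0$ along a sequence proves (b), since $\Delta_\theta$ is bounded above.

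By (b), for each $\eta>0$ there is $c_\eta>0$ with $\Delta_\theta(x_t^*)\ge c_\eta e^{-\eta t}$ for all $t$. Thus $t_\eps\ge\eta^{-1}\log(c_\eta/\eps)$, and \eqref{eq:loss} gives (c). \qed

\section{Proof of Theorem \ref{thm:quant}}\label{app:quant}

The constants $C_1,\dots,C_5$ below do not depend on $\theta$ or $x_0$. Fix countably many neighborhoods $\cN$ from Lemma \ref{lem:local}(b) that cover $\Theta_0$.

\paragraph*{Gaps at almost periodic states}
Let $C_1=\log D+1$ and $C_2=\log D+(C_1+1)/\alpha$. We claim that almost surely, for all large $q$,
\begin{equation}\label{eq:nearper}
\Delta_\theta\ge e^{-C_1q}\quad\text{on }P(q,e^{-C_2q}).
\end{equation}
By Assumption \ref{ass:quant}(i), this set is covered by at most $D^q$ balls of radius $e^{-(C_1+1)q/\alpha}$. The probability that $\theta\in\cN$ and some center has gap at most $2e^{-C_1q}$ is at most $2C_\cN e^{-q}$, which is summable. On each ball, the gap differs from its value at the center by at most $Ce^{-(C_1+1)q}$. The Borel--Cantelli lemma, applied in each $\cN$, proves \eqref{eq:nearper}.

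\paragraph*{Sparsity at an exponential scale}
We show that, for $C_3$ large enough and $r_q=e^{-C_3q}$, almost every $\theta$ is $(q,r_q)$-sparse for all large $q$.

Set $q'=(s+1)q$ and $\delta=e^{-C_2q'}$, and require $C_3>(s+1)C_1$. Suppose that $\theta$ satisfies \eqref{eq:nearper} at level $q'$ but is not $(q,r_q)$-sparse. Then some $r_q$-accurate word, from some $x$, visits states $y_1,\dots,y_s$ with gap at most $r_q$ at times $t_1<\dots<t_s<q$. Continue it optimally to a sequence $w^0$. Choose $u_i\ne w^0_{t_i}$ with $A_\theta(y_i,u_i)\le r_q$, and define $w^i$ and $\mu^i$ as in Lemma \ref{lem:few}. All these sequences have excess at most $r_q/(1-\lambda)$.

Since $r_q<e^{-C_1q'}$, no $y_i$ lies in $P(q',\delta)$. After leaving $y_i$, every trajectory therefore stays at distance greater than $\delta$ from it for $q'$ steps. Put
\[
h_i(y,u)=(\delta-|y-y_i|)_+\,\mathbf 1\{u=u_i\},\qquad M_{il}=\int h_i\,d(\mu^l-\mu^0).
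\]
Every entry of $M/\delta$ is bounded by $1/(1-\lambda)$. For $l\ge i$, the contributions to $M_{il}$ before time $t_i$ cancel, and those from the $q'$ steps after $t_i$ vanish. Hence
\[
M_{ii}/\delta=\lambda^{t_i}+O(\lambda^{q'}),\qquad M_{il}/\delta=O(\lambda^{q'})\quad(l>i).
\]
In the expansion of the determinant, every permutation other than the identity uses an entry with $l>i$. So, for large $q$,
\[
|\det M|\ge\delta^s\big(2^{-s}\lambda^{sq}-C\lambda^{q'}\big)\ge\delta^s\lambda^{q'}=:e^{-C_4q}.
\]

Apply Assumption \ref{ass:quant}(ii) to each $h_i$ with $\rho=e^{-(C_4+1)q}$, and let $N=D\rho^{-D}$. Denote the coefficients by $(a_{ij})$, and set $\Psi_{jl}=\Phi_j(x,w^l)-\Phi_j(x,w^0)$ for $j\le N$. The product $(a_{ij})\Psi$ differs from $M$ by $O(\rho)$ in each entry. For large $q$, its determinant is thus at least $e^{-C_4q}/2$ in modulus. By the Cauchy--Binet formula, there is a set $I$ of $s$ indices, all at most $N$, with
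\[
|\det\Psi_I|\ge\frac{e^{-C_4q}}{2\,s!\,N^{2s}}\ge e^{-C_5q}.
\]
Here $C_5$ does not depend on $C_3$, and there are at most $N^s\le e^{C_5q}$ choices of $I$.

Thus $\theta$ lies in one of the sets $E(I,r_q/(1-\lambda),e^{-C_5q})$. By \eqref{eq:uniform}, their union has probability at most $Ce^{(2s+1)C_5q}r_q$. This is summable if we also require $C_3>(2s+1)C_5$. The Borel--Cantelli lemma and \eqref{eq:nearper} give the claim.

\paragraph*{Gaps along the optimal trajectory}
Let $\eps_q=r_qm^{-sq}e^{-q}$. Fix one neighborhood $\cN$, its integer $j_*$, and $j\le j_*$. Let $F_{q,j}$ be the Borel set of $(q,r_q)$-sparse $\theta$ such that
\[
\theta\in E(\ff_v(x_0),\{j\},\eps_q,1/j_*)
\]
for some word $v$ of length less than $q^2$ that is $\theta$-optimal from $x_0$.

Fix all coordinates other than $\theta_j$. By \eqref{eq:pert}, we can divide $[-1,1]$ into at most $C/r_q$ intervals on each of which $A_\theta$ varies by at most $r_q$. In each interval that contains a $(q,r_q)$-sparse parameter, select one. A word that is optimal for a parameter in this interval is $r_q$-accurate for the selected one. By \eqref{eq:count}, all the relevant states $\ff_v(x_0)$ belong to a set with at most
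\[
Cr_q^{-1}q^2m^{sq}
\]
elements, and this set does not depend on $\theta_j$. Applying the conditional bound of Lemma \ref{lem:iso} to each element, and integrating over the other coordinates, gives
\[
\PP(F_{q,j})\le Cj_*^2\,r_q^{-1}q^2m^{sq}\eps_q=Cj_*^2q^2e^{-q}.
\]

So almost every $\theta\in\cN$ is, for all large $q$, both $(q,r_q)$-sparse and outside $\bigcup_{j\le j_*}F_{q,j}$. By Lemma \ref{lem:local}(b),
\[
\Delta_\theta(x_t^*)>\eps_q=e^{-(C_3+s\log m+1)q}\qquad\text{for all }t<q^2 .
\]
Taking $q=\lfloor\sqrt t\rfloor+1$ proves the first bound, with a constant $C$ independent of $\cN$. All gaps along the trajectory are positive, so $t_\eps\to\infty$ as $\eps\to0$. For small $\eps$, either $t_\eps=\infty$ or $\eps\ge e^{-C\sqrt{t_\eps}}$. This gives the second bound, and \eqref{eq:loss} gives the third. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\paragraph*{The system for (a)}
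Let $\cU=\{-1,1\}$, $b=3/4$ and $Z=\{0\}\cup\{b^j:j\ge0\}$. There are \emph{decision states} $(y,\delta)\in[-1,1]\times Z$, and \emph{waiting states} $(y,\delta,\tau,\omega)$, which also carry a timer $\tau\in Z$ and a phase $\omega\in\mathbb C$ with $|\omega|=1$. Identifying $(y,\delta)$ with $(y,\delta,0,0)$ makes $\cX$ a compact subset of $\R^5$. Let $\operatorname{sat}$ be the projection onto $[-1,1]$, and define
\begin{align*}
\ff_u(y,\delta)&=(\operatorname{sat}(y+u\delta),\,b\delta,\,\delta,\,1),\\
\ff_u(y,\delta,\tau,\omega)&=
\begin{cases}(y,\delta,\tau/b,e^{2\pi i\sqrt2}\omega),&\tau<1,\\(y,\delta),&\tau=1.\end{cases}
\end{align*}
The three formulas are Lipschitz on sets at positive distance from each other, so $\ff_u$ is Lipschitz. Let $g_0=uy$ at decision states and $g_0=0$ at waiting states.

\paragraph*{Almost periodic states}
We claim that $|\ff_w(x)-x|\ge cb^{2q}$ for all $x$ and $1\le|w|\le q$. If $x$ and $\ff_w(x)$ have different types, their distance is at least $1$. If the trajectory contains no decision state, the phase moves by at least $c/q$, because $\sqrt2$ is badly approximable.

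In the remaining case, the endpoints have the same type and at least one decision is taken. If the coordinate $\delta$ of $x$ is at least $b^{2q}$, it changes by at least $(1-b)b^{2q}$. If $\delta<b^{2q}$, then $\ff_w(x)$ is a waiting state with timer below $b^{q+1}$. So $x$ is also a waiting state, and its timer is at least $b^q$, because it expired within $q$ steps. This proves the claim.

Thus $P(q,\eta)$ is empty for $\eta<cb^{2q}$. For larger $\eta$, one ball of radius $D^q\eta$ covers $\cX$ if $D$ is large. Assumption \ref{ass:quant}(i) follows.

\paragraph*{The optimal trajectory}
Let $g=g_0+h$ with $\|h\|_\Lip\le\sigma\le1/2$. At decision states, put
\begin{align*}
\Gamma(y,\delta)&=A((y,\delta),1)-A((y,\delta),-1),\\
\Gamma_0(y)&=2y+h((y,0),1)-h((y,0),-1).
\end{align*}
Then $\Delta=|\Gamma|$. The difference quotients of $\Gamma_0$ lie in $[1,3]$, and $\Gamma_0$ has a zero $\bar y$ with $|\bar y|\le\sigma$.

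The dynamics are nonexpansive in $y$, and $y$ does not affect the other coordinates. At a waiting state with timer $b^j$, the cost $g_0$ vanishes for at least $j$ steps. At such a state, $V$ is therefore Lipschitz in $y$ with constant $(\sigma+\lambda^j)/(1-\lambda)$. For $\delta=b^j$, we obtain
\begin{equation}\label{eq:gamma}
|\Gamma(y,\delta)-\Gamma_0(y)|\le2\sigma\delta+2\delta\,\frac{\sigma+\lambda^j}{1-\lambda}\le\frac\delta{10},
\end{equation}
provided $j\ge j_0$ with $j_0$ large, and $\sigma$ is small. We also require $\sigma\le b^{j_0}\le1/4$, and take $x_0=(0,b^{j_0})$.

Let $(y_j,b^j)$, $j\ge j_0$, be the decision states of an optimal trajectory, and let $e_j=y_j-\bar y$. We show by induction that $|e_j|\le2b^j$, which also keeps the saturation inactive. This holds for $j=j_0$. If $|e_j|>b^j/10$, then \eqref{eq:gamma} forces the control $-\operatorname{sign}e_j$, so $|e_{j+1}|\le b^j$. Otherwise $|e_{j+1}|\le1.1\,b^j$. Both bounds are below $2b^{j+1}$.

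It follows that the gap at decision $j$ is at most $7b^j$. Since $|e_{j+1}-e_j|=b^j$, at least one $i\in\{j,j+1\}$ has $|e_i|\ge b^i/2$. The gap at that decision is at least $0.4\,b^i$.

Given a small $\eps$, let $j$ be the least index with $7b^j\le\eps$. Play the wrong control at the corresponding decision $i$, and play optimally at all other times. This sequence is $\eps$-accurate. The round that starts at decision $l$ lasts $l+2$ steps, so decision $i$ occurs by time $i^2$. By \eqref{eq:excess},
\[
\cR(x_0,\eps)\ge0.4\,b^i\lambda^{i^2}\ge e^{-C\log^2(1/\eps)}.
\]

\paragraph*{The system for (b)}
Remove the waiting states, and set $\ff_u(y,\delta)=(\operatorname{sat}(y+u\delta),b\delta)$. Every state $(y,0)$ is fixed. Now $V$ is Lipschitz in $y$ with constant $(1+\sigma)/(1-\lambda)$, so the middle expression in \eqref{eq:gamma} can be replaced by $2\sigma\delta+2\lambda\delta(1+\sigma)/(1-\lambda)$. This is at most $\delta/10$ for $\lambda\le1/50$ and small $\sigma$. The same argument applies, and decision $i$ now occurs by time $i$. Hence $\cR(x_0,\eps)\ge0.4(b\lambda)^i\ge\eps^C$. \qed

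\section{Proofs for the learning and MPC bounds}\label{app:learn}

\subsection{Proof of Proposition \ref{prop:learn}}

Fix $u$, and let $\widehat\Sigma=\frac1n\sum_i\psi_{x_i}\otimes\psi_{x_i}$ and $S=\gamma(\widehat\Sigma+\gamma I)^{-1}$. The optimality condition for \eqref{eq:krr} is $\widehat\cK_u(\widehat\Sigma+\gamma I)=\cK_u\widehat\Sigma$. Thus $\widehat\cK_u=\cK_u(I-S)$. Since $0\preceq S\preceq I$, we have $\|\widehat\cK_u\|\le R$.

Let $h=n^{-b/(2d)}$, and let $n_x$ be the number of samples in $B(x,h)$. We have $nh^d\ge\sqrt n$. Chernoff's bound on an $h/2$-net and the Borel--Cantelli lemma show that almost surely, for all large $n$, $n_x\ge cnh^d$ for all $x$.

Let $\bar\psi_x$ be the mean of the $\psi_{x_i}$ over these $n_x$ samples. Then $\|S(\psi_x-\bar\psi_x)\|_\cH\le Ch^\beta$. For a unit vector $v\in\cH$,
\[
\langle v,S\bar\psi_x\rangle^2\le\frac1{n_x}\sum_{i=1}^n\langle Sv,\psi_{x_i}\rangle^2=\frac n{n_x}\langle v,S\widehat\Sigma Sv\rangle\le\frac{\gamma n}{n_x}\le Cn^{-b/2}.
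\]
Hence $\sup_x\|(\widehat\cK_u-\cK_u)\psi_x\|_\cH\le Cn^{-\zeta}$. Along a trajectory $(x_t)$, the prediction error satisfies
\[
\hat z_{t+1}-\psi_{x_{t+1}}=\widehat\cK_{w_t}(\hat z_t-\psi_{x_t})+(\widehat\cK_{w_t}-\cK_{w_t})\psi_{x_t}.
\]
The claim follows from $\sum_{j<t}R^j\le R^t$. \qed

\subsection{Proof of Corollaries \ref{cor:exact} and \ref{cor:learn}}

Regard the finite-horizon objective as a function of an infinite control sequence. If it differs from $\cJ_\theta$ by at most $\eps/2$, uniformly, then each of its minimizers has excess at most $\eps$. By \eqref{eq:excess}, the first control of a minimizer has advantage at most $\eps$. The closed-loop sequence is therefore $\eps$-accurate.

For exact MPC this applies with $\eps=2\lambda^T\|g_\theta\|_\infty/(1-\lambda)$. For approximate MPC, Proposition \ref{prop:learn} and the choice of $T$ bound all prediction errors by $Cn^{-\zeta/2}$. The predictions thus stay in a bounded set, on which $\ell_\theta$ is Lipschitz. We can take $\eps=C(n^{-\zeta/2}+\lambda^T)\le Cn^{-\zeta'}$ for some $\zeta'>0$. Theorems \ref{thm:main} and \ref{thm:quant} give both corollaries. \qed

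\section{Proof of Proposition \ref{prop:planar}}\label{app:planar}

Fix a nonempty word $w$. The fixed points of $\ff_w$ form a compact real analytic subset of $\operatorname{int}\cX$. It has empty interior, because $|\det D\ff_w|<1$. A compact real analytic set of dimension at most one is homeomorphic to a finite graph \cite{loj}, and every vertex of this graph has even degree \cite{sullivan}. If the set is infinite, it therefore contains a Jordan curve. The domain $\Omega$ enclosed by this curve lies in $\cX$.

The map $\ff_w$ is injective and fixes $\partial\Omega$ pointwise. By invariance of domain, $\ff_w(\Omega)$ is a bounded domain that is disjoint from $\partial\Omega$ and has its boundary in $\partial\Omega$. Hence $\ff_w(\Omega)=\Omega$, which contradicts $|\det D\ff_w|<1$. Each of the countably many words thus has finitely many fixed points. \qed

\end{document}
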